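# Minimax risks for background estimation: a short proof by averaging out the unseen sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sensors observe a common background parameter, each through the sum of some subset of $N$ independent noise sources with finite covariance matrices. Madiman, Barron, Kagan and Yu proved that, under squared error and for every sample size, the minimax risk is a fractionally superadditive function of the subset. We give a short, self-contained proof. Each sensor borrows the optimal estimator of the sensor exposed to all the sources, and averages it over the noise that it does not see. One application of Jensen's inequality bounds the resulting risk. The argument needs no variance drop lemma or ANOVA decomposition, and it gives a formula for the variance allocation previously obtained by linear programming duality.**

***Index Terms*—Distributed estimation, equivariant estimator, fractional partition, minimax risk.**

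## I. Introduction

Suppose that several instruments monitor the same background level, such as an ambient temperature or a radiation intensity, and that each is disturbed by the noise sources within its range. The ranges may overlap, and only a few readings may be available. How does the accuracy attainable by these instruments compare with that of a single instrument disturbed by every source?

Madiman, Barron, Kagan and Yu [11] answered this question with an inequality between minimax risks, and applied it to sensor network design and resource allocation. Their proof computes the risk of the optimal estimator of each sensor and compares the resulting expressions. The purpose of this note is to show that the computation can be skipped. The argument rests on three observations.

- The risks of the individual sensors lie on the smaller side of the inequality, so it is enough to supply each sensor with a good estimator.
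- A sensor knows the distribution of the noise it does not see. It can therefore add that noise to its data, apply the optimal estimator for the full field, and average over what it added.
- The error of the full-field estimator splits into $N$ orthogonal pieces, and averaging over source $i$ removes the $i$-th piece.

Section II states the results and describes the earlier proofs. Section III gives the new proof, and Section IV draws the consequences for design and allocation. Like [11], we use the classical fact that some equivariant estimator is minimax. A proof of this fact is included in the Appendix, so that nothing rests on a citation.

## II. Main Results

We use the model of [11]. Write $[i]=\{1,\ldots,i\}$, $[0]=\emptyset$, and $\mathbf 1=(1,\ldots,1)\in\mathbb R^T$.

1) The sources $\mathbf X_1,\ldots,\mathbf X_N$ are independent random vectors in $\mathbb R^T$, with known distributions and finite covariance matrices. The sample size $T\ge1$ is arbitrary. The coordinates of a source may be dependent, and no densities are assumed.

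2) For $\mathbf s\subset[N]$, let $\mathbf X_{\mathbf s}=\sum_{i\in\mathbf s}\mathbf X_i$. The $\mathbf s$-sensor observes $\theta\mathbf 1+\mathbf X_{\mathbf s}$, where $\theta\in\mathbb R$ is unknown.

3) Its minimax risk is
$$R_T(\mathbf s)=\inf_\delta\,\sup_\theta\,\mathbb E\big[(\delta(\theta\mathbf 1+\mathbf X_{\mathbf s})-\theta)^2\big],$$
where $\delta$ runs over all estimators, i.e., Borel functions from $\mathbb R^T$ to $\mathbb R$.

Given a collection $\mathcal C$ of subsets of $[N]$, weights $\beta(\mathbf s)\ge0$ form a *fractional partition* if $\sum_{\mathbf s\in\mathcal C:\,\mathbf s\ni i}\beta(\mathbf s)=1$ for every $i\in[N]$. The following is the main inequality of [11] in its general form (Theorem 4 there).

*Theorem 1:* [Fractional superadditivity] For independent sources with finite covariance matrices, every $T\ge1$, and every fractional partition $\beta$,
$$R_T([N])\ge\sum_{\mathbf s\in\mathcal C}\beta(\mathbf s)R_T(\mathbf s).$$

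Kagan [7] proved the case of singletons and i.i.d. observations, in terms of variances of Pitman estimators. The general proof in [11] writes the risk of each sensor as the variance of its sample mean, minus the variance of the projection of that mean on the residuals. The projections involve a different $\sigma$-algebra for each sensor. They are combined using the variance drop lemma of Madiman and Barron [10], which is proved there by the ANOVA decomposition into $2^N$ components, and are then projected again onto the residuals of the total sum.

The later treatment [8, Theorem 1] follows the same route for the collection of all subsets of a fixed size. For two disjoint sources, [8, Section 3] also gives a brief argument from the optimality of the Pitman estimator among equivariant ones. That argument is the closest in spirit to ours, but it does not treat overlapping sets.

We prove Theorem 1 together with the following statement.

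*Theorem 2:* [Explicit allocation] For independent sources with finite covariance matrices and every $T\ge1$, the nonnegative numbers $V_1,\ldots,V_N$ defined in (1) below satisfy
$$\sum_{i\in[N]}V_i=R_T([N]),\qquad \sum_{i\in\mathbf s}V_i\ge R_T(\mathbf s)\quad\text{for all }\mathbf s\subset[N].$$

The existence of such numbers is Theorem 3 of [11], where it is deduced from fractional superadditivity by duality. Here the numbers are constructed first, and the inequality follows by summation.

## III. Comparison of the minimax risks

An estimator $\phi$ is *equivariant* if $\phi(\mathbf y+c\mathbf 1)=\phi(\mathbf y)+c$ for all $\mathbf y\in\mathbb R^T$ and $c\in\mathbb R$. Its error, and hence its risk, does not depend on $\theta$. The next lemma, due to Girshick and Savage [6], concerns a single location family and is proved in the Appendix.

*Lemma 1:* Let $\mathbf W$ be a random vector in $\mathbb R^T$ with finite covariance matrix. Then some equivariant estimator is minimax for estimating $\theta$ from $\theta\mathbf 1+\mathbf W$ under squared error.

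Let $\mathbb E_{\mathbf s}$ denote conditional expectation given $(\mathbf X_i:i\in\mathbf s)$. By independence, it acts on an integrable function of the sources by integrating out those not in $\mathbf s$. Fubini's theorem therefore gives $\mathbb E_{\mathbf s}\mathbb E_{\mathbf t}=\mathbb E_{\mathbf s\cap\mathbf t}$.

*Proof of Theorems 1 and 2:* Let $\phi$ be an equivariant minimax estimator for the $[N]$-sensor, and let $\xi=\phi(\mathbf X_{[N]})$ be its error. Then $\mathbb E[\xi^2]=R_T([N])<\infty$. Also $\mathbb E\xi=0$, since otherwise $\phi-\mathbb E\xi$ would have smaller risk. Define
$$D_i=\mathbb E_{[i]}\xi-\mathbb E_{[i-1]}\xi,\qquad V_i=\mathbb E[D_i^2],\tag{1}$$
so that $\xi=D_1+\cdots+D_N$. If $i\notin\mathbf s$, then $\mathbf s\cap[i]=\mathbf s\cap[i-1]$. Thus
$$\mathbb E_{\mathbf s}D_i=0\qquad\text{for }i\notin\mathbf s.\tag{2}$$
Taking $\mathbf s=[i-1]$ shows that $D_i$ is orthogonal to $D_1,\ldots,D_{i-1}$. Hence $\sum_iV_i=\mathbb E[\xi^2]=R_T([N])$.

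Now give the $\mathbf s$-sensor the estimator
$$\phi_{\mathbf s}(\mathbf y)=\mathbb E\big[\phi(\mathbf y+\mathbf X_{[N]\setminus\mathbf s})\big],\tag{3}$$
taken to be $0$ where the integral does not converge absolutely. Since $\phi(\theta\mathbf 1+\mathbf X_{[N]})=\theta+\xi$ is integrable, Fubini's theorem gives, for every $\theta$,
$$\phi_{\mathbf s}(\theta\mathbf 1+\mathbf X_{\mathbf s})=\theta+\mathbb E_{\mathbf s}\xi\qquad\text{a.s.}$$
Using (2), Jensen's inequality and orthogonality in turn, we obtain
$$
\begin{aligned}
R_T(\mathbf s)\le\mathbb E\big[(\mathbb E_{\mathbf s}\xi)^2\big]
&=\mathbb E\Big[\Big(\mathbb E_{\mathbf s}\sum_{i\in\mathbf s}D_i\Big)^2\Big]\\
&\le\mathbb E\Big[\Big(\sum_{i\in\mathbf s}D_i\Big)^2\Big]=\sum_{i\in\mathbf s}V_i .
\end{aligned}\tag{4}
$$
This proves Theorem 2. Multiply (4) by $\beta(\mathbf s)$ and sum over $\mathbf s\in\mathcal C$. Each $V_i$ receives total weight $1$, which proves Theorem 1. ∎

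*Remark 1:* The tools used above are familiar. The martingale differences (1) are those of the usual proof of the Efron–Stein inequality [4]; see, e.g., [12]. Ordering the sources and bounding each subset by its increments parallels the chain rule proof of Shearer's lemma due to Llewellyn and Radhakrishnan; see [5].

The weighted sum of (4) contains the inequality $\sum_{\mathbf s}\beta(\mathbf s)\operatorname{var}(\mathbb E_{\mathbf s}\xi)\le\operatorname{var}(\xi)$, which is also known. A symmetric case is due to Dembo, Kagan and Shepp [3]. Courtade obtains inequalities of this form from entropy inequalities, applies them to Poincaré constants of convolutions [1], and deduces a variance drop inequality from them [2, Section 2.4]. What this note adds is the use of the borrowed estimator (3), which turns these elementary variance bounds directly into bounds on minimax risks.

*Remark 2:* Finite covariances entered only to provide an equivariant minimax estimator of finite risk for the $[N]$-sensor. Remark 3 in the Appendix shows that one exists whenever $R_T([N])<\infty$. Theorem 2 therefore holds under that assumption alone. Theorem 1 is trivial when $R_T([N])=\infty$, so it holds for independent sources with no moment assumption (with the convention $0\cdot\infty=0$).

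## IV. Consequences for Design and Resource Allocation

The remaining theorems of [11] follow as they do there. If every source belongs to exactly $r\ge1$ sets of $\mathcal C$, the choice $\beta\equiv1/r$ gives [11, Theorem 1]:
$$R_T([N])\ge\frac1r\sum_{\mathbf s\in\mathcal C}R_T(\mathbf s).\tag{5}$$

To compare symmetric configurations, let
$$S_k=\sum_{|\mathbf s|=k}R_T(\mathbf s),\qquad A_k=\frac{S_k}{k\binom Nk}.$$
For $1\le k<N$, apply (5) to a set of $k+1$ sources and its subsets of size $k$, so that $r=k$. Summing over all sets of $k+1$ sources gives $kS_{k+1}\ge(N-k)S_k$. Since $(k+1)\binom N{k+1}=(N-k)\binom Nk$, this says that $A_k\le A_{k+1}$, which is the hierarchy of [11, Theorem 2].

For resource allocation, the proof supplies both the variance permissions (1) and estimators (3) that respect them, all built from the single estimator $\phi$. The permission $V_i$ is the risk of $\phi_{[i]}$ minus the risk of $\phi_{[i-1]}$. Each source is thus charged for the additional error it causes when the sources are switched on in order and the borrowed estimators are used. In the game-theoretic language of [9], $(V_1,\ldots,V_N)$ lies in the core of the game $R_T$. It is a marginal vector in the sense of Shapley [13], formed from the risks of the estimators (3) in place of the minimax risks.

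## Appendix: Existence of an equivariant minimax estimator

The proof follows the classical method of averaging the risk over a long interval of parameter values, combined with a truncation; cf. [6].

*Proof of Lemma 1:* Let $U$ be the first coordinate of $\mathbf W$, and let $\mathbf Z=\mathbf W-U\mathbf 1$. Choose a Borel function $h$ with $h(\mathbf Z)=\mathbb E[U\mid\mathbf Z]$. The Pitman estimator
$$\phi(\mathbf y)=y_1-h(\mathbf y-y_1\mathbf 1)\tag{6}$$
is equivariant and has constant risk $\rho=\mathbb E[(U-h(\mathbf Z))^2]<\infty$. We must show that every estimator has maximum risk at least $\rho$.

Fix $K>0$, and put $B=\{|U|\le K\}$ and $\epsilon_K=4\,\mathbb E[U^2;B^c]$. Given a Borel function $g$, let $\tilde g$ be $g$ clipped to $[-K,K]$. Then $|U-\tilde g(\mathbf Z)|$ is at most $|U-g(\mathbf Z)|$ on $B$, and at most $2|U|$ on $B^c$. Its mean square is at least $\rho$, because conditional expectation minimizes mean square error. Hence, for every $g$,
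$$\mathbb E\big[(U-g(\mathbf Z))^2;B\big]\ge\rho-\epsilon_K.\tag{7}$$

Let $\delta$ be an estimator with maximum risk $M$, and set $g_u(\mathbf z)=u-\delta(\mathbf z+u\mathbf 1)$. With $u=\theta+U$, the error of $\delta$ is
$$\delta(\theta\mathbf 1+\mathbf W)-\theta=U-g_u(\mathbf Z).$$
Let $L>0$. On $B$, as $\theta$ runs over $[-L-K,L+K]$, the variable $u$ covers $[-L,L]$. By Tonelli's theorem and (7),
$$
\begin{aligned}
2(L+K)M&\ge\mathbb E\int_{-L-K}^{L+K}\big(\delta(\theta\mathbf 1+\mathbf W)-\theta\big)^2\,d\theta\\
&\ge\int_{-L}^{L}\mathbb E\big[(U-g_u(\mathbf Z))^2;B\big]\,du\ \ge\ 2L(\rho-\epsilon_K).
\end{aligned}\tag{8}
$$
Divide by $2L$, let $L\to\infty$, and then let $K\to\infty$. Since $\epsilon_K\to0$, we get $M\ge\rho$. ∎

*Remark 3:* The conclusion of Lemma 1 holds for any $\mathbf W$ whose minimax risk $R$ is finite. (This is needed only for Remark 2.) Let $\mu_{\mathbf Z}$ be the conditional law of $U$ given $\mathbf Z$. For a measure $\nu$ on $[-K,K]$ of mass $m\le1$ and any real $c$,
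$$\tfrac12\iint(a-b)^2\,\nu(da)\nu(db)=m\int(a-c)^2\,\nu(da)-\Big(\int(a-c)\,\nu(da)\Big)^2\le\int(a-c)^2\,\nu(da).$$
Take $\nu$ to be the restriction of $\mu_{\mathbf Z}$ to $[-K,K]$, and $c=g(\mathbf Z)$. This shows that (7) holds with its right side replaced by
$$\rho_K=\tfrac12\,\mathbb E\iint_{[-K,K]^2}(a-b)^2\,\mu_{\mathbf Z}(da)\mu_{\mathbf Z}(db).$$
The argument of (8) then gives $\rho_K\le R$ for all $K$. By monotone convergence, $\mu_{\mathbf Z}$ has finite variance almost surely, and the expectation of that variance is at most $R$. Let $h(\mathbf z)$ be the mean of $\mu_{\mathbf z}$ where this is finite, and $0$ elsewhere. Then the equivariant estimator (6) has risk at most $R$, and so is minimax.
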